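# Cooperative Multi-player Bandit Optimization: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider players who try to maximize the sum of their rewards using bandit feedback and delayed messages on a Markovian graph. Bistritz and Bambos gave an algorithm for this task and stated that it converges to the KKT set with probability 1. We give a short proof in their model, for step sizes of order $t^{-p}$ and sampling radii of order $t^{-q}$ with $q>0$ and $q+\frac12<p\le1$. We need one of two extra conditions: either the objective values of the KKT points contain no interval, as is the case for every concave objective, or $p+2q>1$. Some extra condition is unavoidable, because the original statement is false: we construct a twice continuously differentiable, non-concave counterexample. Without either condition, we prove that the fraction of turns spent away from the KKT set tends to zero. The convergence proof uses no limiting differential equation and no concentration inequality, and it removes the original requirement $p>\frac{q+3}{4}$.

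## 1 Introduction

In cooperative bandit optimization, each player controls one block of a joint action and sees only the value of its own reward. To improve the total reward, it has to hear from the other players. In a network, their reports arrive late or not at all, and some arrive more often than others. The algorithm of Bistritz and Bambos [1] divides each report by its empirical arrival frequency and uses the result in a one-point gradient estimate.

Theorem 1 of [1] states that this algorithm converges almost surely to the set of KKT points. As outlined in [1, Section 4], the proof shows that the communication process is ergodic, controls its fluctuations with Markov chain concentration inequalities, and then invokes the Kushner–Clark theorem [2]. Handling the communication error together with the gradient error leads to the condition $p>\frac{q+3}{4}$.

In this paper we separate the two errors. The routing of messages is independent of the perturbations, so we may condition on either one in its entirety. Each error then reduces to a martingale, and one Lyapunov inequality finishes the proof.

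This inequality contains the square of the gradient bias, which need not be summable. We show that the term can really prevent convergence. **The non-concave assertion of [1, Theorem 1] is false as stated, so the theorem we prove is a corrected version.** It contains the concave assertion in full. It also contains the non-concave assertion, except when $p+2q\le1$ and, at the same time, the KKT values contain an interval. Table 1 summarizes the results.

| Objective values of the KKT points | $p+2q>1$ | $p+2q\le1$ |
|---|---|---|
| Contain no interval (e.g., concave objective) | Convergence | Convergence |
| Arbitrary | Convergence | Vanishing fraction of turns away from the KKT set; convergence can fail |

Table 1: Behavior of the algorithm for $q>0$ and $q+\frac12<p\le1$ (Theorems 1 and 2).

### 1.1 Previous Work

We know of no other proof of the theorem of [1]. Related algorithms are analyzed by Li and Assaad [3], who also let each node see only a subset of the rewards, and by Tang, Ren and Li [4], who use two-point estimates with bounded delays. The one-point estimate and its smoothing identity are taken from Flaxman, Kalai and McMahan [5].

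Our tools are known. Davis and Drusvyatskiy [6] used the Moreau envelope as a Lyapunov function for projected stochastic gradient methods. Li and Milzarek [7] derived almost sure convergence from it. The closest analysis to ours is that of Alacaoglu and Lyu [8], who treat Markovian data. Their gradient samples are unbiased under the stationary law and bounded, at least in conditional mean, whereas ours are biased and grow with time. Decomposing Markov noise through the Poisson equation goes back to Métivier and Priouret [9]. The last steps of our proof adapt familiar arguments on critical values with empty interior [10] and on excursions away from the stationary set [11]. We prove what we need from all of these works.

Tadić and Doucet [12] study biased gradient methods. They point out that, at low smoothness, general theory only places the limit points in the chain-recurrent set, which can be larger than the critical set. Our counterexample starts from Whitney's function [13], in the form given by Hajłasz [14]. Ríos-Zertuche [15] closed a Whitney-type arc into a loop to make a nonsmooth subgradient sequence cycle. We use the same geometric idea. What we add is a $C^2$ objective for which the algorithm's own bias drives it around the loop.

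## 2 Problem Formulation

We use the model of [1].

**Definition 1.** Player $n\in\{1,\dots,N\}$ has a compact action set
$$\mathcal A_n=\{x_n\in\mathbb R^{d_n}: q_i^n(x_n)\le0,\ i=1,\dots,s_n\}.$$
The $q_i^n$ are convex and continuously differentiable, and the gradients of the active constraints are linearly independent at every point. Each reward $u_n$ has a Lipschitz gradient on $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N\subset\mathbb R^d$.

The twice continuously differentiable rewards of [1] are a special case. Write $F=\sum_nu_n$ and $g=\nabla F$, and let $L>0$ be a Lipschitz constant of $g$.

**Definition 2.** The communication graph $G(t)$ is an ergodic Markov chain on a set $\mathcal G$ of undirected graphs on the players. The union of these graphs is connected.

The target set is
$$\mathcal{KKT}=\Big\{x\in\mathcal A:\ \forall n\ \exists\lambda^n\ge0,\ \ \nabla_{x_n}F(x)=\sum_{i:\,q_i^n(x_n)=0}\lambda_i^n\nabla q_i^n(x_n)\Big\}.$$
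The constraints are convex with independent active gradients. Hence the multiplier rule, applied to the linear function $\langle g(x),\cdot\rangle$, gives
$$x\in\mathcal{KKT}\iff\langle g(x),y-x\rangle\le0\quad\text{for all }y\in\mathcal A.\tag{1}$$

## 3 Multi-player Bandit Learning Algorithm

We recall Algorithm 1 of [1]. Its parameters are the step size $\eta(t)=\eta_0t^{-p}$, the sampling radius $\delta(t)=\delta_0t^{-q}$, a memory $M$, a threshold $\varepsilon_0>0$ and a starting point $X(1)\in\mathcal A$.

### 3.1 Playing a Perturbed Action

Player $n$ fixes a ball in $\mathcal A_n$ with center $\theta_n$ and radius $r_n>\delta_0$. At turn $t$ it draws an independent $Z_n(t)$, uniform on the unit sphere of $\mathbb R^{d_n}$, and plays
$$\tilde X_n(t)=\Big(1-\frac{\delta(t)}{r_n}\Big)X_n(t)+\frac{\delta(t)}{r_n}\big(\theta_n+r_nZ_n(t)\big)\in\mathcal A_n.$$
It then observes $u_n(t)=u_n(\tilde X(t))$.

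### 3.2 Communication

Let $\mathcal U_n(t)$ be the set of pairs $(m,\tau)$, $0\le\tau\le M$, such that player $n$ knows $u_m(t-\tau)$ at turn $t$. Each player broadcasts a random subset of its entries, and its neighbors in $G(t)$ hold them from turn $t+1$ on. An entry is deleted when its age exceeds $M$.

The subset is drawn with fresh randomness from a fixed distribution given $\mathcal U_n(t)$. The protocol is *proper* if this distribution includes each entry with positive probability. Thus, as in [1],
$$\Gamma(t)=\big(\mathcal U_1(t),\dots,\mathcal U_N(t),G(t)\big)$$
is a time-homogeneous finite Markov chain. It records which rewards are known but not their values, so **the process $\Gamma$ is independent of the process $Z$**.

Let $\pi_{\min}$ be the smallest stationary probability of the event $(m,M)\in\mathcal U_n$, over all $m,n$ and all closed communicating classes of $\Gamma$. The requirements of [1] that $M$ be large enough and $\varepsilon_0$ small enough are
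$$0<\varepsilon_0\le\pi_{\min}.\tag{2}$$

### 3.3 Learning the Next Action

Let $I_m^n(t)$ be the indicator of $(m,M)\in\mathcal U_n(t)$, and put
$$p_m^n(t)=\frac1t\sum_{j=1}^tI_m^n(j),\qquad a_m^n(t)=\frac1{\max\{p_m^n(t),\varepsilon_0\}},\qquad W_m^n(t)=a_m^n(t)I_m^n(t).$$
With $\Pi$ denoting Euclidean projection, the update for $t>M$ is
$$Y_n(t)=\frac{d_nZ_n(t-M)}{\delta(t-M)}\sum_mW_m^n(t)\,u_m(t-M),\qquad X(t+1)=\Pi_{\mathcal A}\big(X(t)+\eta(t)Y(t)\big).\tag{3}$$
For $t\le M$ no reward of age $M$ exists, and $Y(t)=0$.

## 4 Convergence Analysis

We state the result and describe the argument here. The complete proof is in Sections 8–11 of the appendix.

**Theorem 1 (Main Theorem).** *Assume Definitions 1 and 2 and a proper protocol. Assume (2), which holds for all small $\varepsilon_0$ once $M\ge N|\mathcal G|$. Let $0<p,q\le1$ and $p-q>\frac12$. Then, with probability 1:*

1. *For every $\epsilon>0$, the fraction of turns $t\le T$ with $\operatorname{dist}(X(t),\mathcal{KKT})>\epsilon$ tends to $0$ as $T\to\infty$.*
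2. *If $p+2q>1$, or if $F(\mathcal{KKT})$ has empty interior, then $\operatorname{dist}(X(t),\mathcal{KKT})\to0$.*
3. *If $F$ is concave, then $X(t)$ converges to the set $\arg\max_{\mathcal A}F$.*

For the exponents allowed in [1], the condition $p+2q>1$ is automatic when $q\ge\frac19$. The empty interior condition is automatic when $F$ and the constraints are $C^\infty$. This follows from Sard's theorem on each of the manifolds obtained by fixing the active constraints.

The proof has three parts.

- **Communication.** Given all the perturbations, $\Gamma$ is still a Markov chain. Its Poisson equation shows that replacing the weights $W_m^n$ by $1$ costs a convergent series (Lemma 2).
- **Gradient estimation.** Given all the communication, the weights are constants. The sampling noise is then a martingale difference, and only a bias of order $\delta(t)$ remains (Lemma 3).
- **Ascent.** Up to a convergent series and the squared bias, the Moreau envelope of $F$ increases at a rate that vanishes only on $\mathcal{KKT}$. This is inequality (9), and all three conclusions follow from it.

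Besides calculus and basic facts about finite Markov chains, we use only Kronecker's lemma and the almost sure convergence of $L^2$-bounded martingales.

## 5 Counterexample

The extra condition in part 2 cannot be deleted, even with perfect communication.

**Theorem 2.** *There exist $N\ge7$, $R>1$ and $F\in C^2(\mathbb R^N)$ with the following property. Let $\mathcal A_n=[-R,R]$, $u_n=F/N$, $\theta_n=0$ and $r_n=1$. Let the graph be complete, and let every player broadcast everything it knows. Take $p=\frac45$ and $0<q\le\frac1{10N}$. Then for all $M\ge1$, $\eta_0>0$, $\delta_0,\varepsilon_0\in(0,1)$ and $X(1)\in\mathcal A$, with positive probability $X(t)$ has a limit point outside $\mathcal{KKT}$.*

These data meet the hypotheses of [1, Theorem 1], including $p>\frac{q+3}4$. The objective increases along a segment and decreases along a fractal arc of critical points that joins the ends of the segment. The gradient carries the players up the segment, and the bias carries them back down the arc, infinitely often. The proof is in Section 12 and is not needed for Theorem 1.

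## 6 Conclusions

Treating communication and sampling separately reduces the analysis of the algorithm of [1] to two martingale arguments and one Lyapunov inequality. This gives convergence when the KKT values contain no interval or when $p+2q>1$, for a wider range of step sizes than in [1].

For arbitrary $C^2$ objectives, we have not determined which exponents with $p+2q\le1$ permit failure. In particular, the pair $(p,q)=(0.8,0.1)$ mentioned in [1] lies on the boundary $p+2q=1$, and for it we prove convergence only under the empty interior condition. The pair $(0.9,0.1)$ used in the experiments of [1] is covered for every objective.

## 7 Broader Impact

This paper clarifies the guarantees of an existing algorithm. It introduces no new method or application.

# Appendix

Put $\alpha(t)=\eta(t)/\delta(t)$. Since $p-q>\frac12>q$, we have $\sum\alpha(t)^2<\infty$ and $\alpha(t)=O(\delta(t))$. The rewards and weights are bounded, so
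$$\|X(t+1)-X(t)\|\le\eta(t)\|Y(t)\|=O(\alpha(t)),\tag{4}$$
with a deterministic constant.

## 8 The Memory Process

**Lemma 1.** *If the protocol is proper and $M\ge N|\mathcal G|$, then $\pi_{\min}>0$.*

*Proof.* Fix $m,n$ and any state of $\Gamma(t)$. The union graph has a path from $m$ to $n$ with at most $N-1$ edges. By irreducibility of $G$, with positive probability these edges appear in order, at distinct turns, with each wait at most $|\mathcal G|$. Given such a sequence of graphs, properness gives positive probability that $u_m(t)$ is forwarded across each edge when it appears. In that case $(m,M)\in\mathcal U_n(t+M)$. So every closed communicating class contains a state with $(m,M)\in\mathcal U_n$, and that state has positive stationary probability. ∎

## 9 Communication Bias and Noise

**Lemma 2.** *For all $m,n$ and every Lipschitz $f:\mathcal A\to\mathbb R$, the series $\sum_t\eta(t)f(X(t))\big(W_m^n(t)-1\big)$ converges almost surely.*

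*Proof.* Drop the indices $m,n$, and view $I$ as a function of the state of $\Gamma$. The transition matrix $P$ has bounded powers, so the kernel and the range of $\mathrm{Id}-P$ are complementary. Hence
$$I=\pi+\varphi-P\varphi,\qquad P\pi=\pi,$$
for some functions $\pi,\varphi$ of the state. On each closed communicating class, $\pi$ is constant and equals the stationary mean of $I$. Almost surely the chain enters such a class, so $\pi(\Gamma(t))$ eventually equals some $\pi_\infty\ge\varepsilon_0$.

Let $\mathcal F_t$ be generated by $\Gamma(1),\dots,\Gamma(t)$ and the *whole* process $Z$. Both $X$ and $\Gamma$ are adapted, and by independence $\Gamma$ is Markov for this filtration. Let $c(t)=O(\alpha(t))$ be adapted, with $\sum|c(t+1)-c(t)|<\infty$. Multiply the identity
$$I(t)-\pi(\Gamma(t))=\big[\varphi(\Gamma(t+1))-P\varphi(\Gamma(t))\big]+\big[\varphi(\Gamma(t))-\varphi(\Gamma(t+1))\big]$$
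by $c(t)$ and sum. The first bracket gives an $L^2$-bounded martingale. The second gives a convergent series, by summation by parts. Therefore
$$\sum_tc(t)\big(I(t)-\pi_\infty\big)\quad\text{converges almost surely.}\tag{5}$$

We apply (5) once for each term of
$$W(t)-1=\frac{I(t)-\pi_\infty}{\pi_\infty}+I(t)\Big(a(t)-\frac1{\pi_\infty}\Big).$$
For the first term take $c(t)=\eta(t)f(X(t))$, whose increments are summable by (4).

For the second take $c(t)=\alpha(t)$. Kronecker's lemma gives $t\alpha(t)\big(p_m^n(t)-\pi_\infty\big)\to0$. Since $\pi_\infty\ge\varepsilon_0$,
$$\eta(t)\Big|a(t)-\frac1{\pi_\infty}\Big|\le\frac{\eta(t)}{\varepsilon_0^2}\,|p_m^n(t)-\pi_\infty|=o\Big(\frac{\delta(t)}t\Big),$$
which is summable. ∎

## 10 Gradient Bias and Noise

**Lemma 3.** *There are random vectors $b(t)=O(\delta(t))$ such that, for every Lipschitz $f:\mathcal A\to\mathbb R^d$, the series*
$$\sum_t\eta(t)\big\langle f(X(t)),\,Y(t)-g(X(t))-b(t)\big\rangle$$
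*converges almost surely.*

*Proof.* Write $s=t-M\ge1$. Let $\mathcal H_s$ be generated by $Z(1),\dots,Z(s-1)$ and the *whole* process $\Gamma$, and put $\bar Y(t)=\mathbb E[Y(t)\mid\mathcal H_s]$. The weights and $X(s)$ are $\mathcal H_s$-measurable, $Z(s)$ is independent of $\mathcal H_s$, and $Y(t)$ is $\mathcal H_{s+1}$-measurable.

By the divergence theorem, $\mathbb E[d_nZ_n\phi(y+\delta Z_n)]/\delta$ is the average of $\nabla\phi$ over the ball of radius $\delta$ about $y$. Apply this to $u_m$, with the other players' perturbations held fixed. Every profile in the average lies in $\mathcal A$, within $O(\delta(t))$ of $X(s)$. By (4) it is also within $O(\delta(t))$ of $X(t)$. Thus
$$\bar Y_n(t)=\sum_mW_m^n(t)\nabla_{x_n}u_m(X(t))+b_n(t),\qquad b(t)=O(\delta(t)).$$

Split $Y-g-b=(\bar Y-g-b)+(Y-\bar Y)$. The first part gives a convergent series by Lemma 2, applied to the functions $\langle f_n,\nabla_{x_n}u_m\rangle$. For the second part,
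$$\sum_t\eta(t)\big\langle f(X(t-M)),\,Y(t)-\bar Y(t)\big\rangle$$
is a martingale with increments $O(\alpha(t))$, so it converges. By (4), replacing $f(X(t-M))$ with $f(X(t))$ changes each term by $O(\alpha(t)^2)$, which is summable. ∎

## 11 Proof of Theorem 1

**The envelope.** For $x\in\mathcal A$ define the continuous function
$$V(x)=\max_{y\in\mathcal A}\big\{F(y)-L\|y-x\|^2\big\}.$$
The function in braces is strongly concave in $y$. Its unique maximizer $\hat x$ is characterized by
$$\langle g(\hat x)-2L(\hat x-x),\,y-\hat x\rangle\le0\quad\text{for all }y\in\mathcal A.\tag{6}$$
Put $h(x)=\hat x-x$. Adding (6) for two points, each tested at the other's maximizer, gives $\|\hat x-\hat x'\|\le2\|x-x'\|$. So $h$ is Lipschitz. By (1) and (6), $h$ vanishes exactly on $\mathcal{KKT}$, and there $V=F$. Taking $y=x$ in (6) gives $\langle g(\hat x),h(x)\rangle\ge2L\|h(x)\|^2$, and hence
$$\langle g(x),h(x)\rangle\ge L\|h(x)\|^2.\tag{7}$$

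**The Lyapunov inequality.** Projection is nonexpansive, so for every $y\in\mathcal A$,
$$\|X(t+1)-y\|^2\le\|X(t)-y\|^2-2\eta(t)\langle y-X(t),Y(t)\rangle+\eta(t)^2\|Y(t)\|^2.\tag{8}$$
Write $h_t=h(X(t))$, and use $y=X(t)+h_t$ as a candidate in $V(X(t+1))$. Then (8) yields
$$V(X(t+1))-V(X(t))\ge2L\eta(t)\langle h_t,\,g(X(t))+b(t)\rangle+e(t),$$
where
$$e(t)=2L\eta(t)\langle h_t,\,Y(t)-g(X(t))-b(t)\rangle-L\eta(t)^2\|Y(t)\|^2.$$

Fix an outcome on which Lemma 3 holds for $h$, for the identity map, and for the $d$ constant coordinate vectors. Such outcomes have probability 1. Then $\sum e(t)$ converges, so
$$v(t)=V(X(t))+\sum_{j\ge t}e(j)$$
is bounded and $v(t)-V(X(t))\to0$. By (7) and $2L\|h\|\|b\|\le L^2\|h\|^2+\|b\|^2$, there is a constant $C$ with
$$v(t+1)-v(t)\ge\eta(t)\big(L^2\|h_t\|^2-C\delta(t)^2\big).\tag{9}$$

**Part 2: $v(t)$ converges.** If $p+2q>1$, then $\sum\eta(t)\delta(t)^2<\infty$. So $v$ is bounded and nondecreasing up to a summable error, and it converges.

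Suppose instead that $F(\mathcal{KKT})$ has empty interior and $v$ does not converge. Choose $c\notin F(\mathcal{KKT})$ strictly between $\liminf v$ and $\limsup v$. There are infinitely many turns with $v(t)\ge c>v(t+1)$. Along these turns $h_t\to0$ by (9), and $V(X(t))\to c$ because $v(t+1)-v(t)\to0$. A limit point along them is a KKT point with value $c$, a contradiction.

**Part 2: every limit point is in $\mathcal{KKT}$.** Suppose $x$ is a limit point with $h(x)\ne0$. Choose $\rho>0$ such that $\|h\|\ge\|h(x)\|/2$ within distance $\rho$ of $x$. By linearity, Lemma 3 holds on our outcome for $f(y)=x-y$. Summing (8) with $y=x$ therefore gives a constant $C'>0$ with
$$\|X(t)-x\|^2\le\|X(s)-x\|^2+C'\sum_{j=s}^{t-1}\eta(j)+o(1)$$
as $s\to\infty$, uniformly in $t\ge s$.

Let $s\to\infty$ along turns with $X(s)\to x$. Let $t$ be the first turn at which the sum reaches $\rho^2/(2C')$, which exists since $p\le1$. For large $s$, the points $X(s),\dots,X(t-1)$ lie within $\rho$ of $x$. Then (9) gives
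$$v(t)-v(s)\ge\frac{\rho^2}{2C'}\Big(\frac{L^2\|h(x)\|^2}4-o(1)\Big),$$
contradicting the convergence of $v$. Since $\mathcal A$ is compact, part 2 follows.

**Part 3.** If $F$ is concave, (1) says that $\mathcal{KKT}=\arg\max_{\mathcal A}F$. So $F(\mathcal{KKT})$ is a single point, and part 2 applies.

**Part 1.** If $p=1$, use part 2. If $p<1$, summing (9) over $T\le t<2T$ gives
$$\sum_{T\le t<2T}\|h_t\|^2=O(T^p+T^{1-2q})=o(T).$$
Adding dyadic blocks, we get $\frac1T\sum_{t\le T}\|h_t\|^2\to0$. By compactness, $\|h\|$ is bounded away from zero at distance at least $\epsilon$ from $\mathcal{KKT}$, and part 1 follows. ∎

## 12 Proof of Theorem 2

We build a vector field that circulates around a loop, arrange for it to be the bias of the gradient estimate, and show that the algorithm follows it.

### 12.1 The Loop

We use the following form of Whitney's example [13, 14]. *For some $\ell\ge1$ there are $H\in C^{12}(\mathbb R^\ell)$ and a compact connected set $K_0$ containing points $0$ and $z$, such that $H(0)=1$, $H(z)=0$, and all derivatives of $H$ of orders $1$ to $12$ vanish on $K_0$.*

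Indeed, Assouad's embedding theorem gives a curve $\gamma:[0,1]\to\mathbb R^\ell$ with $\gamma(1)=0$ and $\|\gamma(s)-\gamma(s')\|$ comparable to $|s-s'|^{1/13}$. Prescribe the value $s$ and zero derivatives at $\gamma(s)$. Since $|s-s'|=O(\|\gamma(s)-\gamma(s')\|^{13})$, Whitney's extension theorem provides $H$.

Let $\sigma:\mathbb R\to[0,1]$ be smooth and nondecreasing from $0$ to $1$, with $\sigma'$ compactly supported in $(1,2)$, $\sigma(\frac32)=\frac12$ and $\sigma'(\frac32)>0$. Put $D=\ell+2$. For $w=(w_1,w_2,w')\in\mathbb R^D$, let
$$F_0(w)=(1-\sigma(w_2))\,\sigma(w_1)+\sigma(w_2)H(w').$$
Near the segment $J=[-3,3]e_1$ we have $F_0(w)=\sigma(w_1)$.

We join the ends of $J$ by a compact connected set $K$. It consists of the segment from $(3,0,0)$ to $(3,3,0)$, the set $\{(3,3)\}\times K_0$, and the polygonal path
$$(3,3,z)\to(-3,3,z)\to(-3,0,z)\to(-3,0,0).$$
Near these five pieces, $F_0$ equals $1+\sigma(w_2)(H-1)$, $H$, $H$, $\sigma(w_2)H$ and $0$, respectively. So its derivatives of orders $1$ to $12$ vanish on $K$, and on bounded sets
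$$\|\nabla F_0(w)\|=O\big(\operatorname{dist}(w,K)^{11}\big).\tag{10}$$

For large $k$, consider the closed cubes of the lattice $2^{-k}\mathbb Z^D$ that meet $K$. Their union is connected, so their edges contain a simple path from $3e_1$ to $-3e_1$. This path meets $J$ only within $O(2^{-k})$ of its ends. Keep the part between its last visit to the right half of $J$ and its next visit to $J$, and close it up along $J$. Round all corners with one small smooth template, scaled by $2^{-k}$.

The result is a smooth simple loop $\Lambda_k$ of length $O(2^{kD})$. It consists of a straight part of $J$ containing $[-\frac52,\frac52]e_1$, which we orient along $e_1$, and a part within $O(2^{-k})$ of $K$.

Let $\Pi_k(w)$ be the nearest point of $\Lambda_k$ to $w$, and let $T_k(w)$ be the unit tangent there. After rescaling by $2^k$, the loops have only finitely many local shapes. Hence there is a $\kappa>0$, independent of $k$, such that within distance $4\kappa2^{-k}$ of $\Lambda_k$:

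- $\Pi_k$ and $T_k$ are smooth, with $j$-th derivatives $O(2^{k(j-1)})$ and $O(2^{kj})$ for $j\ge1$;
- the gradient of the arc length coordinate of $\Pi_k(w)$ is $T_k(w)$ times a factor in $[\frac12,2]$.

On this tube define a smooth angle modulo $2\pi$ by
$$\Theta_k(w)=\begin{cases}2\pi\sigma(s+\frac32)-\pi&\text{if }\Pi_k(w)=se_1,\ |s|\le1,\\ \pi&\text{otherwise.}\end{cases}$$
It vanishes at the origin, is nondecreasing along the loop, and gains $2\pi$ per lap.

### 12.2 The Objective and Its Bias

The sampling radius will serve as a clock, with angle $\omega(\delta)=2\pi\log_4(1/\delta)$. Call $k$ *active* if $\omega(\delta)-2\pi k\in(-1,2\pi+1)$. In that case $\frac14\,2^{-k}\le\sqrt\delta\le2\cdot2^{-k}$. Define
$$\psi_k(\delta,w)=\sin\big(\omega(\delta)-\Theta_k(w)\big)\,T_k(w)+\frac{\Pi_k(w)-w}{\sqrt\delta}.\tag{11}$$
The first term makes $w$ follow the clock, and the second keeps it near the loop.

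Multiply $\psi_k$ by a fixed smooth cutoff function of $4^k\operatorname{dist}(w,\Lambda_k)^2$, equal to $1$ up to distance $2\kappa2^{-k}$ and to $0$ beyond $3\kappa2^{-k}$. Sum these fields over large $k$ with weights $\beta(\omega(\delta)-2\pi k)$, where $\beta$ is smooth, is supported in $(-1,2\pi+1)$, and has $2\pi$-translates summing to $1$. The resulting field $\psi$ is smooth for $\delta>0$ and satisfies
$$\partial_\delta^i\partial_w^j\psi=O(\delta^{-i-j/2}).\tag{12}$$

Let $N=2D+1$. Write $x=(x_0,y,y')\in\mathbb R\times\mathbb R^D\times\mathbb R^D$, and use the coordinates $w=y+2y'$ and $\xi=2y-y'$. Set
$$F(x)=C_0+F_0(w)-x_0^2-\|\xi\|^2-\frac{|x_0|^3}{12}\sum_{i=1}^D\xi_i^3\,\psi_i(|x_0|,w),\tag{13}$$
where the last term is $0$ at $x_0=0$. By (12), the derivatives of this term up to order two are $O(|x_0|)$ on bounded sets. So $F\in C^2$.

Choose $R>1$ so that $[-R/2,R/2]^N$ contains all $x$ with $\|(x_0,\xi)\|\le1$ and $\operatorname{dist}(w,J\cup K)\le1$. Choose $C_0$ so that $F\ge1$ on $\mathcal A$. The point $x^*$ with $x_0=0$, $\xi=0$ and $w=\frac32e_1$ is interior and has $\nabla F(x^*)\ne0$. Thus $x^*\notin\mathcal{KKT}$.

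Call $(\delta,x)$ *good* if, for an active $k$,
$$\|(x_0,\xi)\|\le\delta^{3/2},\qquad\operatorname{dist}(w,\Lambda_k)\le\kappa\sqrt\delta,\qquad|\Theta_k(w)-\omega(\delta)|\le1\pmod{2\pi}.\tag{14}$$
If two indices are active, then $\omega$ is within $1$ of $2\pi\mathbb Z$, so $\Theta_k(w)\ne\pi$. This places $w$ near the middle of $J$, where the two loops and their fields coincide. Hence, for small $\delta$, the choice of active $k$ does not matter, and $\psi$ is given by (11) at good pairs.

Let $\mu(\delta,x)=\mathbb E[ZF(x+\delta Z)]/\delta$, with $Z$ uniform on $\{\pm1\}^N$. Write $\mu_0,\mu_w,\mu_\xi$ for its components in the new coordinates.

**Lemma 4.** *At good pairs with $\delta$ small,*
$$(\mu_0,\mu_\xi)=-(2x_0,10\xi)+O(\delta^2),\qquad\mu_w=\delta^5\psi(\delta,w)+\lambda e_1+O(\delta^{11/2}),$$
*where $\lambda\ge0$, and $\lambda=0$ unless $\Pi_k(w)\in(1,2)e_1$.*

*Proof.* The perturbations of $w$ and $\xi$ are $\zeta=Z_y+2Z_{y'}$ and $\nu=2Z_y-Z_{y'}$. The pairs $(\zeta_i,\nu_i)$ are independent and uniform on $\{\pm(3,1),\pm(-1,3)\}$. Moments of odd total degree vanish, and
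$$\mathbb E\,\zeta_i\nu_i=0,\qquad\mathbb E\,\nu_i^2=5,\qquad\mathbb E\,\zeta_i\nu_i^3=-12.$$
So the constant and quadratic terms of (13) contribute $-(2x_0,10\xi)$ to $(\mu_0,\mu_\xi)$, and nothing to $\mu_w$.

By Taylor's formula and the same moments, $F_0$ contributes $O(\delta^2)$ to $(\mu_0,\mu_\xi)$. If $\Pi_k(w)$ is in the straight part on $J$, its contribution to $\mu_w$ is $\lambda e_1$ with $\lambda=\mathbb E[\zeta_1\sigma(w_1+\delta\zeta_1)]/\delta$, which has the stated properties. Otherwise $w$ is within $O(\sqrt\delta)$ of $K$, and the contribution is $O(\delta^{11/2})$ by (10).

By (12) and (14), the last term of (13), evaluated at $x+\delta Z$, equals
$$-\frac{\delta^6}{12}\Big(\sum_i\nu_i^3\,\psi_i(\delta,w)+O(\sqrt\delta)\Big).$$
It contributes $\delta^5\psi+O(\delta^{11/2})$ to $\mu_w$, and $O(\delta^5)$ to the other components. ∎

### 12.3 The Trajectory

In the setting of Theorem 2, every reward is delivered. So $1\le W_m^n(t)\le t/(t-M)$ for $t>M$. With $\bar Y$ as in Section 10 and $s=t-M$,
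$$\bar Y_n(t)=\big(1+O(1/t)\big)\,\mu_n\big(\delta(s),(1-\delta(s))X(s)\big).\tag{15}$$
Let $S(t)=\sum_{j\ge t}\eta(j)(Y(j)-\bar Y(j))$.

**Lemma 5.** *For every large $t_0$, with positive probability, $\|X(t_0)\|\le t_0^{-1/5}$ and $\|S(t)\|\le2t^{-1/5}$ for all $t\ge t_0$.*

*Proof.* Since $F\ge1$, the step $\eta(t)Y_n(t)$ has the sign of $Z_n(t-M)$, and its size lies between $c\alpha(t)$ and $C\alpha(t)$ for some $c,C>0$. The point $X(t)$ depends only on earlier perturbations. We can therefore choose the signs successively so that each step points toward $0$. Then
$$|X_n(t+1)|\le\max\{|X_n(t)|-c\alpha(t),\ C\alpha(t)\}.$$
Since $\sum\alpha(t)=\infty$, the bound $|X_n(t+1)|\le C\alpha(t)$ holds at arbitrarily late turns. It then persists, because $\alpha(t-1)/\alpha(t)\to1$. So for large $t_0$, some choice of the first $t_0-M-1$ perturbations gives $\|X(t_0)\|\le t_0^{-1/5}$. This choice has positive probability.

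Given this choice, $\sum_{t\ge t_0}t^{1/5}\eta(t)(Y(t)-\bar Y(t))$ is a martingale with total variance $O(\sum_{t\ge t_0}t^{2q-6/5})=o(1)$. By Doob's inequality, with probability at least $\frac12$ all its partial sums have norm at most $1$. Summation by parts then gives the bound on $S$. ∎

Take $t_0$ large, with $\omega(\delta(t_0))$ within $\frac14$ of $2\pi\mathbb Z$, and work on the event of Lemma 5. At the times $\tau_t=\sum_{j<t}\eta(j)$, set
$$x(\tau_t)=(1-\delta(t))\big(X(t)+S(t)\big).$$
Interpolate both $x$ and $\delta$ linearly in $\tau$. On $[\tau_t,\tau_{t+1}]$ we have $x-X(t)=O(\delta)$.

While $(\delta,x)$ is good, the projection in (3) is inactive, so $X+S$ has increments $\eta\bar Y$. Our choice of $q$ gives $t^{-1/5}=O(\delta^{4D})$, where $D\ge3$. The arguments of $\mu$ in (15) are within $O(t^{-1/5})$ of $(\delta,x)$, and $\mu$ has Lipschitz constant $O(\delta^{-2})$ there. Consequently, between the interpolation times,
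$$\dot x=(1-\delta)\mu(\delta,x)+O(\delta^{10}),\qquad\dot\delta=O(\delta^{4D+1}),\qquad0\le\dot\omega=O(\delta^{4D}).\tag{16}$$

Initially $x=O(\delta^{4D})$, so (14) holds strictly. Lift $\Theta_k(w(\tau))$ to a continuous real function $\Theta$, with $|\Theta-\omega|<\frac12$ initially. We claim that no inequality in (14) ever becomes an equality. At a first such time there are four cases, and we exclude each using (16) and Lemma 4.

1. *$\|(x_0,\xi)\|=\delta^{3/2}$.* Just before this time, the left side decreases at a rate of order $\delta^{3/2}$, much faster than the right side. This is impossible.

2. *$\operatorname{dist}(w,\Lambda_k)=\kappa\sqrt\delta$.* Both $T_k$ and $\lambda e_1$ are tangent to the loop. By (11), just before this time the distance decreases at a rate of order $\delta^5$, again much faster than the right side.

3. *$\Theta-\omega=1$.* Suppose $\Theta-\omega\in[\frac12,1]$. Wherever $\Theta_k$ has nonzero gradient, $\lambda=0$ and the tangential velocity is negative. So $\Theta-\omega$ is nonincreasing in this range and cannot reach $1$.

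4. *$\omega-\Theta=1$.* Consider the final interval on which $\omega-\Theta$ goes from $\frac12$ to $1$ while staying in $[\frac12,1]$. There $\Pi_k(w)$ moves forward with speed at least $c\delta^5$, for some $c>0$. So $\Theta$ is nondecreasing, and $\omega$ gains at least $\frac12$. Take a subinterval on which $\omega$ gains exactly $\frac12$. One index $k$ is active throughout it, and by (16) its duration is at least of order $\delta^{-4D}$. The distance traveled is thus at least of order $\delta^{5-4D}$, which exceeds the length $O(\delta^{-D/2})$ of $\Lambda_k$. So $\Theta$ gains at least $2\pi$, contradicting $\omega-\Theta\in[\frac12,1]$.

Therefore $(\delta,x)$ stays good forever. For each large $k$, as $\omega$ runs through $[2\pi k,2\pi(k+1)]$, the angle $\Theta$ passes from below $2\pi k+\pi$ to above it. Hence $\Pi_k(w)$ crosses the whole part of $\Lambda_k$ on which $\Theta_k=\pi$, including the point $\frac32e_1$. At that moment (14) gives $x=x^*+O(\sqrt\delta)$. So $x^*\notin\mathcal{KKT}$ is a limit point of $X(t)$ on an event of positive probability. ∎
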